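# Optimal Control of Markov Processes with a Rarely Switching Unknown Parameter

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

One aim of Åström's paper [1] was a theory of adaptive control. An unknown parameter is treated as a state variable which cannot be measured, and the optimal control becomes a function of the conditional distribution of the state. Åström compared the resulting cost with the cost under complete state information. He called the difference the value of perfect state information, and he suggested that it links control with information theory. His functional equation does not show how large this value is. Nor does it show how an optimal system divides its effort between regulating and experimenting, which is Feldbaum's dual control problem [2].

For a constant parameter there is a precise asymptotic answer [3–5]. The loss grows at most logarithmically with time, so the loss per step vanishes. A parameter which changes is different, because the system can never stop learning. If the parameter switches with a small probability of order $\varepsilon$ per step and only has to be estimated, the least error is of order $\varepsilon\log(1/\varepsilon)$, with a known constant [6]. When the control also determines what is learned, the general results available are bounds for classes of problems [7–9].

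This paper treats each system individually. The system is a finite controlled Markov chain whose transition probabilities and costs depend on a hidden parameter with finitely many values. The parameter follows an irreducible, uncontrolled Markov chain with switching probabilities proportional to $\varepsilon$. We assume that the transition probabilities of the controlled chain are positive and that any two parameter values can be distinguished by some control. Let $R(\varepsilon)$ be the value of perfect state information per step.

The main result is that either $R(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$, or $R(\varepsilon)$ has exactly one of the orders

$$\varepsilon^{1/2},\quad \varepsilon^{2/3},\quad \varepsilon^{3/4},\quad \varepsilon^{4/5},\ \dots$$

All of these occur. The order is determined by an integer computed from the system, and it is attained by an explicit rule based on the conditional distribution. We also show that $R(\varepsilon)/\sqrt\varepsilon$ always converges, and we identify the limit. Suppose that each parameter value has a unique optimal law, that these laws are not all the same, and that every switch is possible. Then the results give the leading term of $R(\varepsilon)$, constant included.

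The problem is stated in Section II and the classification is proved in Section III. Section IV reduces the coefficient of $\sqrt\varepsilon$ to an associated problem which does not contain $\varepsilon$. Section V gives bounds and formulas for the constants. Examples follow in Section VI, and earlier work is discussed in Section VII.

## II. STATEMENT OF THE PROBLEM

The *parameter* $x_t$ is a Markov chain on $\{1,\dots,n\}$, $n\ge2$, with transition matrix $I+\varepsilon A$. Here $A=(a_{ij})$ is an irreducible generator, and $x_0$ has the stationary distribution $\pi$. We write $l\to j$ if $l\ne j$ and $a_{lj}>0$.

The *output* $y_t$ and the *control* $u_t$ belong to finite sets $Y$ and $U$, and $y_0$ is fixed. A pair $e=(y,u)$ is called an *experiment*, and we put $e_t=(y_t,u_t)$. Given the past, $x_{t+1}$ and $y_{t+1}$ are independent, and $y_{t+1}$ has the distribution $q_{x_t}(\cdot\mid e_t)$. The cost of the step is $g_{x_t}(e_t)$. The data $A,q,g$ do not depend on $\varepsilon$, and the controller knows them and $\varepsilon$.

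We say that $e$ *separates* $j$ from $i$ if $q_j(\cdot\mid e)\ne q_i(\cdot\mid e)$. Two assumptions are made throughout.

**(A1)** All the probabilities $q_i(y'\mid e)$ are positive.

**(A2)** Any two parameter values are separated by some experiment.

A control law is *admissible* if $u_t$ depends only on $y_0,\dots,y_t$ and on independent randomization.

**P.1** Minimize $\limsup_{T\to\infty}T^{-1}E\sum_{t<T}g_{x_t}(e_t)$ over admissible control laws.

This is the problem of [1] for the state $(x_t,y_t)$, with average cost. Let $\gamma(\varepsilon)$ be the infimum, and let $\gamma'(\varepsilon)$ be the infimum when $x_t$ is also observed. The quantity to be studied is

$$R(\varepsilon)=\gamma(\varepsilon)-\gamma'(\varepsilon).$$

The letters $c,C$ denote positive constants which depend only on $A,q,g$. We always take $\varepsilon$ sufficiently small.

If the parameter is frozen at $i$, the optimal average cost $\gamma_i$ satisfies

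$$\gamma_i+h_i(y)=\min_u\Big[g_i(y,u)+\sum_{y'}q_i(y'\mid y,u)h_i(y')\Big].\tag{2.1}$$

It is standard that under (A1) this equation has a solution, with the oscillation of $h_i$ at most $2\max|g_i|/\min q_i$. The same holds if the controls at each $y$ are restricted to a nonempty subset [10, Chap. 8].

Let $\Delta_i(y,u)\ge0$ be the bracket in (2.1) minus the left member. We call $e$ *free* for $i$ if $\Delta_i(e)=0$, and a *probe* for $i$ otherwise. For a stationary law $\varphi:Y\to U$, let $\mu_j^\varphi$ be the stationary distribution of the output under parameter $j$. The excess average cost of $\varphi$ is

$$d_j(\varphi)=\sum_y\mu_j^\varphi(y)\,\Delta_j(y,\varphi(y)).$$

Thus $\varphi$ is optimal for $j$ exactly when all its experiments are free for $j$.

Summing the definition of $\Delta$ along a trajectory gives, with or without observation of $x_t$,

$$E\sum_{t<T}g_{x_t}(e_t)=T\sum_i\pi_i\gamma_i+E\sum_{t<T}\Delta_{x_t}(e_t)+O(1+\varepsilon T).$$

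The second term on the right will be called the *loss*. It can be made zero if $x_t$ is observed. Hence

$$R(\varepsilon)=R_0(\varepsilon)+O(\varepsilon),\tag{2.2}$$

where $R_0$ is the infimum of the long-run loss per step over admissible laws. The error in (2.2) is negligible in all our results, so we work with $R_0$.

Consider the least loss in $T$ steps when $x_0=i$ is known. Let $\rho_i^-(T)$ and $\rho_i^+(T)$ be its minimum and maximum over $y_0$. Divide time into intervals of length $T$ and condition on the whole past at the start of each. This gives

$$R_0\ge T^{-1}\sum_i\pi_i\rho_i^-(T).\tag{2.3}$$

Let $P_i$ and $E_i$ refer to the system with the parameter frozen at $i$. Let $D_t$ be the diagonal matrix with entries $q_j(y_{t+1}\mid e_t)/q_i(y_{t+1}\mid e_t)$. Define row vectors by

$$z_{t+1}=z_tD_t(I+\varepsilon A),\qquad z_0(j)=\delta_{ij}.\tag{2.4}$$

For the switching system started at $i$, the number $z_t(j)$ is the density, relative to $P_i$, of the observed history jointly with the event $x_t=j$. The loss in $T$ steps is therefore

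$$E_i\sum_{t<T}\sum_jz_t(j)\,\Delta_j(e_t).\tag{2.5}$$

## III. SOLUTION OF THE PROBLEM

### A. The Index of a System

Fix a value $i$. Consider the following equations, with unknowns in $\{0,1,2,\dots,\infty\}$ and with $\min\emptyset=\infty$:

$$\begin{aligned}
m(i)&=0,\\
\ell(e)&=1+\min\{m(j):\Delta_j(e)>0\},\\
k(j)&=\max\{\ell(e): e\text{ separates }j\text{ from }i\},&&j\ne i,\\
m(j)&=k(j)+\min\{m(l):l\to j\},&&j\ne i.
\end{aligned}\tag{3.1}$$

The right members are monotone, so there is a least solution. Using it, define

$$N_i=\min_y\max_u\ell(y,u),\qquad N=\min_iN_i.\tag{3.2}$$

We call $N$ the *index* of the system. It depends only on which switches are possible, which experiments are free, and which experiments separate.

For $j\ne i$ we have $m(j)\ge k(j)\ge1$. Every output has a free control, so $N\ge2$. Each finite nonzero value of $m$ is one plus the sum of two smaller values of $m$. A finite index is therefore at most $2^{n-1}$.

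The equations can be read as follows. Suppose that the parameter is probably $i$ and that a loss of $\varepsilon/s$ per step is accepted. Then $e$ can be afforded with frequency $\varepsilon s^{-\ell(e)}$, and the probability of $j$ can be held down to $s^{m(j)}$. At every output some control must be used with frequency of order one, which suggests $s^N=\varepsilon$. We now prove that this is correct.

### B. An Upper Bound

Put $s=\varepsilon^{1/N}$ if $N<\infty$, and $s=1/\log(1/\varepsilon)$ if $N=\infty$. Put $r=\varepsilon/s$ and $s^\infty=0$. Then

$$\varepsilon\log(1/\varepsilon)\le r\le s,\qquad s^{N-1}\le r.$$

At each even time let $w$ be the conditional distribution of the parameter, and let $i$ be the first of its most probable values. With the solution of (3.1) for this $i$, put

$$\theta_j=\max(s^{m(j)},r),\qquad \omega_j=\max(s^{k(j)-1},r),$$

where $\omega_j$ is defined for $j\ne i$. Call $j$ *suspect* if $w_j>\theta_j$. Since $\theta_i=1$, the value $i$ is not suspect. The next two steps use a stationary law chosen by this rule.

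1. At every output $y$, choose a control with $\ell(y,u)\ge N$.
2. If there are suspects, let $j^*$ be a most probable one. Take an experiment $(y,u)$ which separates $j^*$ from $i$ and has $\ell(y,u)=k(j^*)$. At this $y$, replace the control by $u$.

Put $w^*=w_{j^*}$ and $\omega^*=\omega_{j^*}$. If there is no suspect, put $w^*=0$ and $\omega^*=r$. Every experiment $e$ of the chosen law satisfies $\max(s^{\ell(e)-1},r)\le\omega^*$. For these experiments (3.1) gives

$$\Delta_j(e)>0\ \Rightarrow\ \theta_j\le\omega^*,\qquad e\text{ separates }j\text{ from }i\ \Rightarrow\ \omega_j\le\omega^*.\tag{3.3}$$

Since $w_j\le\theta_j+w^*$ for all $j$, the first implication shows that

$$\text{conditional loss in the two steps}\le C(\omega^*+w^*).\tag{3.4}$$

If $l\to j$ and $j\ne i$, then $k(j)+m(l)\ge m(j)$, so $\omega_j\theta_l\le\theta_j/s$. Since $\theta_l\ge r$, it follows that

$$\varepsilon\,\omega_jw_l/\theta_j\le r\,w_l/\theta_l\le r+w^*.\tag{3.5}$$

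We will balance (3.4) against the decrease of three functions:

$$H(w)=-\sum_jw_j\log w_j,\qquad S(w)=1-\sum_jw_j^2,\qquad F(w)=\sum_{j\ne i}\omega_j\log\Big(1+\frac{w_j}{\theta_jw_i}\Big).$$

In $F$, the value $i$ and the numbers $\theta_j,\omega_j$ are those belonging to $w$. We have $0\le F\le C\log(1/\varepsilon)$.

Let $o$ denote the pair formed by the next two outputs. Let $p_j(o)$ be its probability with the parameter frozen at $j$. Put $p=\sum_jw_jp_j$ and $w^o_j=w_jp_j(o)/p(o)$. The true probability of $o$ is $p(o)+O(\varepsilon)$. Let $w'$ be the true conditional distribution after the two steps. Sorting the parameter paths by their number of switches, and using $w_i\ge1/n$, we get

$$|w'-w^o|\le C\varepsilon,\qquad \frac{w'_j}{w'_i}\le(1+C\varepsilon)\frac{w^o_j}{w^o_i}+C\varepsilon\sum_{l\to j}w_l+C\varepsilon^2.\tag{3.6}$$

With $K$ denoting relative entropy,

$$H(w)-\sum_op(o)H(w^o)=\sum_lw_lK(p_l\|p),$$

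$$S(w)-\sum_op(o)S(w^o)=\sum_lw_l^2\sum_o\frac{(p_l(o)-p(o))^2}{p(o)}.$$

If there is a suspect, then by (A1) the separating experiment occurs at the second step with positive probability. Thus $p_{j^*}$ and $p_i$ are at distance at least $c$, and one of them is at distance at least $c/2$ from $p$. Using $w_i\ge w^*$, Pinsker's inequality and (3.6), we obtain in all cases

$$EH(w')-H(w)\le-cw^*+Cr,\qquad ES(w')-S(w)\le-c(w^*)^2+C\varepsilon.\tag{3.7}$$

For $F$ we need an elementary inequality. Let $0<L\le C$, $EL=1$ and $0\le\kappa\le1$. Since $\log(1+v)\le v-cv^2$ for $-1<v\le C$,

$$E\log\big(1+\kappa(L-1)\big)\le-c\kappa^2\operatorname{Var}L.\tag{3.8}$$

Suppose first that $w_i\ge1-\delta$, where $\delta$ is a small constant. Then $i$ is also the most probable value for $w^o$ and $w'$, and

$$F(w^o)-F(w)=\sum_{j\ne i}\omega_j\log\Big(1+\kappa_j\Big(\frac{p_j(o)}{p_i(o)}-1\Big)\Big),\qquad \kappa_j=\frac{w_j}{w_j+\theta_jw_i}.$$

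By (3.8) the mean of this sum under $p_i$ is nonpositive. If there is a suspect, the mean is at most $-c\omega^*$, because $\kappa_{j^*}\ge1/2$.

Only values with $p_j\ne p_i$ contribute to the sum. By (3.3) its absolute value is therefore at most $C\omega^*$. Replacing $p_i$ by $p$ changes its mean by at most $C\delta\omega^*$, and we fix $\delta$ so that this is at most half the gain $c\omega^*$.

Finally, (3.5) and (3.6) give $F(w')\le F(w^o)+C(r+w^*)$. Hence

$$EF(w')-F(w)\le-c\omega^*+C(r+w^*).\tag{3.9}$$

This also holds when there is no suspect, since then $\omega^*=r$.

Now put

$$\Psi=C_1F+C_2H+C_3\log(1/\varepsilon)\,S.$$

Choose $C_1$ so that (3.9) absorbs the term $\omega^*$ in (3.4). Then choose $C_2$ so that (3.7) absorbs all terms in $w^*$. For any fixed $C_3\ge0$ and for $w_i\ge1-\delta$, we obtain

$$\text{conditional loss in the two steps}+E\Psi(w')-\Psi(w)\le Cr.\tag{3.10}$$

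Suppose next that $w_i<1-\delta$. Some $j\ne i$ has $w_j>\delta/n>s\ge\theta_j$, so $w^*\ge\delta/n$. The loss and the increase of $C_1F+C_2H$ are together at most $C\log(1/\varepsilon)$. By (3.7) a large enough $C_3$ gives (3.10) here also.

For fixed $\varepsilon$ the function $\Psi$ is bounded. Summing (3.10) shows that the rule has loss at most $Cr$ per step.

### C. A Lower Bound

Let $N<\infty$ and fix $i$ with $N_i=N$. Put $b=\lceil\varepsilon^{-1/N}\rceil$ and $T_k=b^{N-k}$ for $1\le k\le N$. Then $\varepsilon T_k\ge b^{-k}$. We must show that $R_0T_1$ is bounded away from zero.

Assume instead that $R_0T_1\to0$ along a sequence $\varepsilon\to0$. Choose horizons $T$ with

$$T/T_1\to\infty,\qquad R_0T\to0,\qquad \varepsilon T\to0.$$

By (2.3) there are control laws and initial outputs for which the loss (2.5) tends to zero. We work under $P_i$, with an independent time $t$ uniformly distributed on $\{0,\dots,T-1\}$. We claim that, for suitable constants $c_j>0$, each of the following events has probability tending to one.

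- $\mathcal A_e$, for $\ell(e)\le N$: the experiment $e$ is not used during $[t-T_{\ell(e)},\,t]$.
- $\mathcal B_j$, for $m(j)<N$: the inequality $z_{t'}(j)\ge c_jb^{-m(j)}$ holds throughout $[t-T_{m(j)+1},\,t]$.

The claim holds for $\mathcal B_i$, since $z_{t'}(i)\ge(1-C\varepsilon)^T\ge1/2$. For $v=1,2,\dots$ we prove it first for the events $\mathcal A_e$ with $\ell(e)=v$, and then for the events $\mathcal B_j$ with $m(j)=v$.

Consider $\mathcal A_e$. There is a $j$ with $\Delta_j(e)>0$ and $m(j)=\ell(e)-1$. By (2.5), the expected number of uses of $e$ at times when $z(j)\ge c_jb^{-m(j)}$ is $o(b^{m(j)})$. A given time belongs to $[t-T_{\ell(e)},t]$ with probability at most $2T_{\ell(e)}/T_1=2b^{-m(j)}$. So the probability that $\mathcal B_j$ holds and $\mathcal A_e$ fails tends to zero.

Consider $\mathcal B_j$, and put $k=k(j)\le m(j)$. There is an $l\to j$ with $m(l)=m(j)-k$. With probability tending to one, both of the following hold.

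1. No experiment which separates $j$ from $i$ is used during $[t-T_k,t]$. This follows from the events $\mathcal A_e$, since all such experiments have $\ell(e)\le k$.
2. At least half the times in $[t-T_k,t)$ satisfy $z(l)\ge c_lb^{-m(l)}$. This follows from the claim for $\mathcal B_l$ and Markov's inequality, since a shift by at most $T_1$ changes the distribution of $t$ by $o(1)$ in total variation.

As $T_{m(j)+1}\le T_k/b$, at least $T_k/4$ of the times in item 2 precede $t-T_{m(j)+1}$. By (2.4), each of them adds at least $c\varepsilon b^{-m(l)}$ to $z(j)$. By item 1 the $j$th entry of $D$ equals one during the interval, so at least half of each addition remains until time $t$. Thus $z(j)\ge c\varepsilon T_kb^{-m(l)}\ge cb^{-m(j)}$ on the required interval. The claim is proved.

By (3.2) there is an output $y$ with $\ell(y,u)\le N$ for all $u$. The events $\mathcal A_{(y,u)}$ imply $P_i(y_t=y)\to0$. This contradicts (A1).

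### D. Results

The two bounds and (2.2) give the classification.

**THEOREM 1.** *Assume (A1) and (A2), and let $N$ be the index (3.2). If $N<\infty$, then $2\le N\le2^{n-1}$, and for small $\varepsilon$*

$$c\,\varepsilon^{1-1/N}\le R(\varepsilon)\le C\,\varepsilon^{1-1/N}.$$

*If $N=\infty$, then $R(\varepsilon)\le C\varepsilon\log(1/\varepsilon)$. In both cases the rule of Section III, B attains the upper bound.*

Suppose now that each $i$ has a unique optimal law $\varphi_i$. Introduce the information per step which this law gives about a switch to $j$:

$$I_{ij}=\sum_y\mu_j^{\varphi_i}(y)\,K\big(q_j(\cdot\mid y,\varphi_i(y))\,\big\|\,q_i(\cdot\mid y,\varphi_i(y))\big).$$

**COROLLARY.** *Let the optimal laws be unique. If some switch $i\to j$ has $\varphi_j\ne\varphi_i$ and $I_{ij}=0$, then $N=2$. Otherwise $N=\infty$.*

PROOF: For such a switch only probes separate $j$ from $i$, so $m(j)=1$. At an output where the two laws differ, all controls have $\ell\le2$. Hence $N=2$.

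Conversely, let $N_i<\infty$. Then $N_i=\min_y\ell(y,\varphi_i(y))=1+m(j)$ for some $j$ with $\varphi_j\ne\varphi_i$. The minimizing predecessors in (3.1) form a path from $i$ to $j$. Every $l\ne i$ on it has $k(l)\le m(j)<N_i$, so no experiment of $\varphi_i$ separates $l$ from $i$. The first switch on the path which changes the optimal law has the stated properties. Q.E.D.

## IV. AN ASSOCIATED PROBLEM

We now determine the coefficient of $\sqrt\varepsilon$. Uniqueness of the optimal laws is not assumed. Fix $i$, and let $J_i$ be the set of $j$ such that $i\to j$ and no free experiment separates $j$ from $i$. These are the switches which can only be discovered by probing.

Consider a process $X(t)=(X_j(t))_{j\in J_i}$ in continuous time, with $X(0)=0$. When left alone it obeys $\dot X_j=a_{ij}$ and incurs cost at the rate

$$d(X)=\min_{\varphi\text{ optimal for }i}\ \sum_{j\in J_i}X_j\,d_j(\varphi).\tag{4.1}$$

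A probe $e$ takes no time and costs $\Delta_i(e)$. It produces an outcome $y'$ with distribution $q_i(\cdot\mid e)$ and multiplies each $X_j$ by $q_j(y'\mid e)/q_i(y'\mid e)$.

A *test* is a sequence of probes, possibly empty, which is chosen and stopped sequentially. A *plan* performs tests at finitely many fixed times. Its choices may depend on earlier outcomes and on randomization, and its expected number of probes must be finite.

**P.2** Minimize the expected cost on $[0,\tau]$ over all plans.

Call the infimum $v_i(\tau)$. If $J_i$ is empty, it is zero. We write $|X|=\sum_jX_j$ and record three facts.

First, the multipliers have mean one, so Fatou's lemma gives $EX_j(t)\le a_{ij}t$.

Second, from any $X$ a test can bring all coordinates below one at expected cost $C\log(2+|X|)$. To do this, repeat all the probes in rounds. By (A2), each $\log X_j$ is then a random walk with bounded steps and negative drift, and Hoeffding's inequality gives the bound.

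Third, $d$ is increasing, so starting from $X\ge0$ costs at least as much as starting from zero. Hence $v_i$ is superadditive, and we may define

$$\lambda_i=\lim_{\tau\to\infty}v_i(\tau)/\tau=\sup_\tau v_i(\tau)/\tau.\tag{4.2}$$

**LEMMA 1.** *Fix $\tau$ and let $T=\lceil\tau/\sqrt\varepsilon\rceil$. Then $\rho_i^-(T)$ and $\rho_i^+(T)$ tend to $v_i(\tau)$ as $\varepsilon\to0$.*

PROOF: *From a plan to a control law.* Fix a plan and $\eta>0$. Add empty tests so that there is a test at time $0$ and no interval without tests is longer than $\eta$. Step $t$ will correspond to time $t\sqrt\varepsilon$. Put $B=\lceil\varepsilon^{-1/4}\rceil$. The control law operates as follows.

1. At a test time it carries out the test. To perform a probe $(y,u)$, it uses free controls until the output is $y$. If the test is unfinished after $B$ steps, it gives an alarm.
2. After the test it uses uniformly random free controls for $B$ steps. It gives an alarm unless every free experiment $e$ has been used, with outcome frequencies within a small fixed tolerance of $q_i(\cdot\mid e)$.
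3. Until the next test it uses a law $\varphi$ which attains the minimum (4.1) for the value of $X$ left by the last test.
4. After an alarm it abandons the plan. It uses uniformly random controls for $B$ steps, estimates the parameter from the frequencies, and uses a law optimal for the estimate until step $T$.

With a constant parameter, the frequencies in items 2 and 4 are accurate except with probability $Ce^{-cB}$. Under $P_i$, the waiting time for each probe is dominated by a fixed geometric variable. The duration of a test is thus dominated by an integrable variable which does not depend on $\varepsilon$. An alarm therefore has $P_i$-probability $o(1/B)$.

We condition on the path of the parameter. If there is no switch, the loss is at most the expected probing cost of the plan plus $o(1)$. Paths with two or more switches contribute $O((\varepsilon T)^2T)=o(1)$.

The path with a single switch, to $j$ at step $t$, has probability at most $\varepsilon a_{ij}$. Since $\varepsilon T^2$ is bounded, conditional losses of size $o(T)$ can be neglected, and so can any $o(T)$ values of $t$. We therefore neglect:

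- the first $3B$ steps after each test time;
- switches during those steps;
- alarms before the switch;
- wrong estimates after an alarm.

If $j\notin J_i$, the next check in item 2 gives an alarm with probability $1-o(1)$. These paths contribute at most $C\tau\eta+o(1)$.

Let $j\in J_i$. Write $\Lambda_j(\sigma',\sigma)$ for the product of the multipliers of $X_j$ between the times $\sigma'$ and $\sigma$. Write $\varphi_\sigma$ for the law assigned to time $\sigma$ by item 3. Suppose the switch occurs at $\sigma'$. The probability that no alarm has occurred by $\sigma$ and that $\varphi$ is then in use is at most

$$E\big[\Lambda_j(\sigma',\sigma);\ \varphi_\sigma=\varphi\big],$$

the expectation being taken in P.2. Indeed, free experiments have likelihood ratio one, so $\Lambda_j$ is the likelihood ratio of the whole history.

While $\varphi$ is in use, the loss is $d_j(\varphi)$ per step, up to a bounded error for each interval between tests. Now sum over the time of the switch and use

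$$X_j(\sigma)=a_{ij}\int_0^\sigma\Lambda_j(\sigma',\sigma)\,d\sigma'.$$

The contribution of all $j\in J_i$ is at most

$$E\int_0^\tau\sum_jX_j(\sigma)d_j(\varphi_\sigma)\,d\sigma+o(1)\le E\int_0^\tau d(X(\sigma))\,d\sigma+C\tau\eta+o(1).$$

Since the plan and $\eta$ are arbitrary, $\limsup\rho_i^+(T)\le v_i(\tau)$.

*From a control law to a plan.* In this part the constants may depend on $\tau$. Take a law which attains $\rho_i^-(T)$, a bounded quantity by the first part. On the coordinates in $J_i$, define

$$X^0=0,\qquad X^{t+1}=X^tD_t+\sqrt\varepsilon\,(a_{ij})_{j\in J_i}.$$

Induction in (2.4) gives $z_t(i)\ge(1-C\varepsilon)^t$ and $z_t(j)\ge(1-C\varepsilon)^t\sqrt\varepsilon\,X^t_j$. Hence

$$\rho_i^-(T)\ge(1-o(1))\,E_i\sum_{t<T}\Big[\Delta_i(e_t)+\sqrt\varepsilon\sum_{j\in J_i}X_j^t\Delta_j(e_t)\Big].\tag{4.3}$$

In particular the expected number of probes is bounded.

Form a plan which imitates the law under $P_i$. It performs $e_t$ at time $t\sqrt\varepsilon$ if $e_t$ is a probe, and it simulates free experiments by randomization. Put $M=\lceil\varepsilon^{-1/8}\rceil$. As soon as $|X^t|>M$, the plan brings all coordinates below one and does no further testing. The process $|X^t|$ is a submartingale with bounded mean, so this happens with probability at most $C/M$. The expected cost from that time on is $O(M^{-1}\log M)$.

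It remains to compare the earlier running cost with the last term in (4.3). Divide the steps into blocks of length $M$, the last one possibly shorter. Consider a block of length $M'$ which starts during the imitation, at a value $X$. Let $p$ be the conditional probability that the law makes a probe in the block. Up to the first probe,

$$X\le X^t,\qquad |X^t-X|\le CM\sqrt\varepsilon.$$

The expected running cost of the imitation in the block is thus at most

$$\sqrt\varepsilon\,\big[M'd(X)+CM^2\sqrt\varepsilon+CM^2p\big].\tag{4.4}$$

Now apply (2.1) with transitions $q_i$, with only free experiments allowed, and with cost $\sum_jX_j\Delta_j(e)$. Its optimal average cost is $d(X)$, because $\mu_j^\varphi=\mu_i^\varphi$ when $j\in J_i$ and $\varphi$ is optimal for $i$. Compare the given law with one which changes to free controls in place of its first probe. We find that the block contributes to the last term in (4.3) at least

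$$\sqrt\varepsilon\,\big[M'd(X)-C|X|-CM^2p\big].\tag{4.5}$$

The expected sum over all blocks of the difference between (4.4) and (4.5) is $O(M\sqrt\varepsilon+1/M+M^2\sqrt\varepsilon)=o(1)$. Hence $v_i(\tau)\le\liminf\rho_i^-(T)$. Q.E.D.

**THEOREM 2.** *Assume (A1) and (A2). The numbers $\lambda_i$ are finite, and*

$$\lim_{\varepsilon\to0}\frac{R(\varepsilon)}{\sqrt\varepsilon}=\sum_i\pi_i\lambda_i.$$

*The limit is positive if and only if $N=2$.*

PROOF: By (2.3) and Lemma 1,

$$\liminf R_0/\sqrt\varepsilon\ge\sum_i\pi_iv_i(\tau)/\tau$$

for every $\tau$. This proves the lower bound. With Theorem 1 it also shows that the $\lambda_i$ are finite.

For the upper bound, fix $\tau\ge2$ and put $\theta=\sqrt\varepsilon/\tau$. Introduce

$$G(w)=\sum_j\log(1+w_j/\theta)-\log(1+1/\theta).$$

This function satisfies

$$0\le G(w)\le n\log\Big(1+\frac{1-\max_jw_j}{\theta}\Big).\tag{4.6}$$

We alternate two phases. The first lasts as long as two coordinates of $w$ exceed $\theta$. In each pair of steps it uses a stationary law containing an experiment which separates two such values. Apply (3.8) under $p$, with $L=p_j/p$ and $\kappa=w_j/(w_j+\theta)$. Together with the first inequality of (3.6), this gives

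$$EG(w')-G(w)\le-c+C\varepsilon/\theta\le-c/2.$$

By optional stopping, the expected length of the phase is at most $CG(w)$. At its end some value $i$ has $w_i\ge1-n\theta$.

The second phase lasts $T=\lceil\tau/\sqrt\varepsilon\rceil$ steps. It uses the law which is optimal for $T$ steps when the initial value is known to be $i$. Its conditional loss is at most $\rho_i^+(T)+C\theta T\le\rho_i^+(T)+C$.

At the end of the second phase, the parameter differs from $i$ with probability at most $C\tau\sqrt\varepsilon$. This also bounds $E(1-\max_jw_j)$. By (4.6) and Jensen's inequality, the following first phase has expected length at most $C\log\tau$.

In a second phase belonging to $i$, the parameter equals $i$ during $(1-o(1))T$ steps on the average. The expected number of such phases per step is therefore at most $(1+o(1))\pi_i/T$ in the long run. Lemma 1 now gives

$$\limsup\frac{R_0}{\sqrt\varepsilon}\le\sum_i\pi_i\frac{v_i(\tau)+C\log\tau}{\tau}.$$

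Let $\tau\to\infty$. The last assertion follows from Theorem 1. Q.E.D.

To leading order, a system of index two thus separates into $n$ inspection problems, one for each parameter value. They do not contain $\varepsilon$ and can be studied off-line. The proofs show how nearly optimal plans are assembled into a control law.

## V. BOUNDS AND FORMULAS FOR THE CONSTANTS

### A. The Coefficient of $\sqrt\varepsilon$

Suppose that $i$ has a unique optimal law $\varphi_i$, and write $d_j=d_j(\varphi_i)$. Then $d(X)=\sum_jd_jX_j$.

We say that the probes for $i$ are *decoupled* if two conditions hold. Each probe separates at most one $j\in J_i$ from $i$. For each $j\in J_i$, all probes which separate $j$ have the same cost $c_j$ and the same outcome distributions $q_i$ and $q_j$.

In that case, consider the random walk whose steps are distributed as $\log(q_j/q_i)$ under $q_i$. Let $\nu_j$ be the expected number of steps until it first becomes negative, and let $-\xi_j$ be its value at that time. Put

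$$\beta_{1j}=1-Ee^{-\xi_j},\qquad \beta_{2j}=1-Ee^{-2\xi_j}.$$

**THEOREM 3.** *Assume (A1) and (A2), and let $i$ have a unique optimal law. Then*

$$\lambda_i\ge2\sum_{j\in J_i}\sqrt{\alpha_j\,a_{ij}\,d_j}\tag{5.1}$$

*for all numbers $\alpha_j\ge0$ such that $\sum_j\alpha_jK(q_i(\cdot\mid e)\|q_j(\cdot\mid e))\le\Delta_i(e)$ for every probe $e$. If the probes for $i$ are decoupled, then*

$$\lambda_i=\sum_{j\in J_i}\frac{\sqrt{2\,a_{ij}\,c_j\,d_j\,\nu_j\,\beta_{2j}}}{\beta_{1j}}.\tag{5.2}$$

PROOF: Let $V$ be a continuously differentiable function of at most logarithmic growth. Write $X'$ for the value after a probe $e$. Suppose that for all $X$ and all probes,

$$V(X)\le\Delta_i(e)+EV(X'),\qquad d(X)+\sum_ja_{ij}\,\partial_jV(X)\ge\lambda.\tag{5.3}$$

Summing these inequalities along a plan shows that its cost is at least $\lambda\tau+V(0)-EV(X(\tau))$. Optional stopping is justified because $\log(2+|X|)$ grows at most linearly with the number of probes. Since $E|X(\tau)|\le C\tau$, Jensen's inequality bounds $EV(X(\tau))$ by $O(\log\tau)$. Thus (5.3) implies $\lambda_i\ge\lambda$.

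To prove (5.1), take $V=\sum_j\alpha_j\log(1+X_j/\delta)$. The first inequality of (5.3) follows from $\log(1+\kappa(L-1))\ge\kappa\log L$. The second holds with

$$\lambda=\sum_j\Big(2\sqrt{\alpha_ja_{ij}d_j}-\delta d_j\Big).$$

Now let $\delta\to0$.

To prove (5.2), take $V$ as a sum of functions of one coordinate. A coordinate with $d_j=0$ is given the function zero and is never tested. For any other coordinate we drop the indices, so that $a,c,d$ stand for $a_{ij},c_j,d_j$. Put

$$\lambda=\frac{\sqrt{2acd\nu\beta_2}}{\beta_1},\qquad X^*=\frac{\lambda\beta_1}{d\beta_2},\qquad f(X)=\frac{\lambda X-dX^2/2}{a}.$$

Consider the test which probes until $X<X^*$. Let $V(X)$ be its expected cost plus the expected final value of $f$. This function has at most logarithmic growth. The choice of $\lambda$ and $X^*$ gives the identity

$$c\nu+Ef(Xe^{-\xi})-f(X)=\frac{d\beta_2}{2a}(X-X^*)^2.\tag{5.4}$$

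Let $1=W_0>W_1>\cdots$ be the successive record minima of the product of the multipliers. The test stops at one of these records. Summing (5.4) over the records gives $V=f+Q$, where

$$Q(X)=\frac{d\beta_2}{2a}\sum_{k\ge0}E\big[\big((XW_k-X^*)^+\big)^2\big].$$

Since $\sum_kEW_k^2=1/\beta_2$, the function $Q$ has a Lipschitz derivative. This derivative is nonnegative and vanishes on $[0,X^*]$, and $Q'(X)/X$ is nondecreasing. Thus

$$dX+aV'(X)=\lambda+aQ'(X)\ge\lambda,$$

which is the second inequality of (5.3).

Let $L$ be the multiplier of one probe, and put $\Gamma(X)=c+EV(XL)-V(X)$. By the definition of $V$ we have $\Gamma=0$ on $[X^*,\infty)$, and hence $\Gamma'(X^*)=0$. For $0<X\le X^*$,

$$\frac{\Gamma'(X)}{X}=-\frac da\operatorname{Var}L+E\Big[L^2\,\frac{Q'(XL)}{XL}\Big].$$

The right member is nondecreasing and vanishes at $X^*$. Therefore $\Gamma'\le0$ and $\Gamma\ge0$ on $[0,X^*]$. This proves the first inequality of (5.3).

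Conversely, perform the above test at intervals of length $\eta$. Every probe gives equality in the first inequality of (5.3). Between tests $X\le X^*+a\eta$, so the second is an equality up to $O(\eta)$. The cost on $[0,\tau]$ is $(\lambda+O(\eta))\tau+O(1)$. Summing over the coordinates, and letting first $\tau\to\infty$ and then $\eta\to0$, we obtain (5.2). Q.E.D.

### B. The Coefficient of $\varepsilon\log(1/\varepsilon)$

**THEOREM 4.** *Assume (A1) and (A2). Let all the optimal laws be unique, and let $N=\infty$. Then*

$$\liminf_{\varepsilon\to0}\frac{R(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\ge\sum_{i\to j,\ \varphi_i\ne\varphi_j}\frac{\pi_i\,a_{ij}\,d_j(\varphi_i)}{I_{ij}}.\tag{5.5}$$

*Suppose also that $I_{ij}>0$ for every pair with $\varphi_i\ne\varphi_j$. Then the limit exists and equals the right member.*

By the Corollary, the denominators in (5.5) are positive, and the additional condition is automatic when every switch is possible.

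PROOF: Put $T=\lceil1/(\varepsilon\log(1/\varepsilon))\rceil$ and take a law which attains $\rho_i^-(T)$. By (2.3) and Theorem 1 its loss is bounded. By (2.5), so is its expected number of probes under $P_i$.

Fix a term of (5.5), let $0<\eta<1$, and put $B=\lfloor(1-\eta)\log(1/\varepsilon)/I_{ij}\rfloor$. For $t$ uniform on $\{1,\dots,T-B\}$, a probe occurs in $[t,t+B)$ with $P_i$-probability at most $CB/T$.

Now let the parameter switch to $j$ at time $t$ and stay there. Up to the first probe in this interval, the outputs follow the law $\varphi_i$. By the strong law of large numbers, their likelihood ratio relative to $P_i$ stays below $\varepsilon^{-1+\eta/2}$ with probability $1-o(1)$. The probability of a probe in the interval is therefore at most

$$C\varepsilon^{-1+\eta/2}B/T+o(1)=o(1).$$

The loss in the interval is thus at least $(1-o(1))B\,d_j(\varphi_i)$. These parameter paths have total probability $(1-o(1))\varepsilon Ta_{ij}$. Summing over $j$, using (2.3), and letting $\eta\to0$ proves (5.5).

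For the upper bound, call $j$ *equivalent* to $i$ if $I_{ij}=0$. By the additional condition, equivalent values have the same optimal law and the same transition probabilities under it.

The control law works in cycles. A cycle starts with $\lceil\sqrt{\log(1/\varepsilon)}\,\rceil$ steps of random controls. These give an estimate $i$ of the current parameter which is correct with conditional probability $1-o(1)$. The law $\varphi_i$ is then used. The cycle ends when the likelihood ratio of some $j$ against $i$, accumulated from some step of this second part, reaches $1/\varepsilon$.

Define an *episode* as a maximal interval in the second part of a cycle during which the parameter has one value $j$ not equivalent to the estimate $i$. Wald's identity for Markov chains bounds its expected length by $\log(1/\varepsilon)/I_{ij}+C$. Its loss is at most $d_j(\varphi_i)\log(1/\varepsilon)/I_{ij}+C$.

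Let $n_1$ and $n_2$ be the expected numbers of cycles and episodes begun in $t$ steps. While the parameter is equivalent to the estimate, each likelihood ratio is a martingale. It then reaches $1/\varepsilon$ with probability at most $\varepsilon$. An episode begins with a switch or with a wrong estimate. Hence

$$n_1\le1+n\varepsilon t+n_2,\qquad n_2\le C\varepsilon t+o(1)\,n_1,$$

and both numbers are $O(1+\varepsilon t)$. The random controls thus cost $o(\varepsilon\log(1/\varepsilon))$ per step.

Episodes which begin with a wrong estimate, or which directly follow another episode, occur at the rate $o(\varepsilon)$. Every other episode begins with a switch $i'\to j$ from a value $i'$ equivalent to the estimate. Such a switch occurs at a rate at most $\varepsilon\pi_{i'}a_{i'j}$. Adding the losses gives the right member of (5.5). Q.E.D.

## VI. EXAMPLES

In these examples the output is binary, and neither $q$ nor $g$ depends on the present output. Then $\Delta_i(u)=g_i(u)-\min_{u'}g_i(u')$.

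**Example 1.** A manufacturer chooses between two methods and observes whether the product succeeds. The old method succeeds with probability $1/2$. The new method succeeds with probability $q$ in a good state and $1-q$ in a bad state, where $1/2<q<1$. The state changes with probability $\varepsilon$ per step, and the cost is the probability of failure.

In the good state $J_i$ is empty. In the bad state Theorem 3 applies with $a=1$ and $c=d=q-1/2$. The random walk is simple, so

$$\nu=\frac1{2q-1},\qquad e^{-\xi}=\frac{1-q}{q},\qquad \frac{\beta_2}{\beta_1^2}=\frac1{2q-1}.$$

Formula (5.2) gives $\lambda=1/\sqrt2$. By Theorem 2,

$$R(\varepsilon)\sim\sqrt{\varepsilon/8}.$$

The coefficient does not depend on $q$. A larger $q$ makes errors more expensive and trials more informative, and the two effects cancel exactly.

Formula (5.2) also applies to any number of methods, each having two possible success probabilities in $(0,1)$. It is enough that a switch affects one method at a time and that the best method is always unique.

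**Example 2.** A machine passes through the states $1\to2\to\cdots\to n\to1$. The control "run" costs one in state $n$ and zero otherwise, and its output distribution is the same in all states. The control "service" costs one in state $1$ and zero otherwise, and its output distributions are all different.

For $i=1$, Eqs. (3.1) give

$$\ell(\text{service})=1,\qquad m(j)=j-1,\qquad \ell(\text{run})=n.$$

For $i\ne1$ they give $\ell(\text{service})=1+m(1)\ge1+\ell(\text{service})$, so $N_i=\infty$. Hence $N=n$, and $R(\varepsilon)$ is of order $\varepsilon^{1-1/n}$. Every power listed in the Introduction thus occurs with two controls and two outputs.

**Example 3.** Keep the same cycle of states and take the controls $1,\dots,n$. Control $u$ costs one in state $u$ and zero otherwise. For $u<n$, the output is one with probability $3/4$ in state $u+1$. In all other cases this probability is $1/2$.

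For $i=1$ we obtain

$$\ell(u)=1+m(u),\qquad m(j+1)=\ell(j)+m(j),$$

so that $\ell(u)=2^{u-1}$. For $i>1$, control $i-1$ separates state $i-1$ from $i$, which gives $N_i=\infty$ as before. Hence $N=2^{n-1}$, and the bound on the index in Theorem 1 is attained.

## VII. NOTES

The use of conditional distributions and the comparison with complete state information come from Åström [1]. Borkar and Varaiya [11] showed that an adaptive law may settle on a wrong parameter which is indistinguishable in closed loop. The exact cost of overcoming this for a constant parameter was found by Lai and Robbins [3], by Agrawal, Teneketzis and Anantharam [4], and by Graves and Lai [5]. See [12] for a recent extension. The constraints in (5.1) have the form of the dual of their linear program.

The closest result on rare switching is the filtering theorem of Khasminskii and Zeitouni [6]. Theorem 4 is a controlled version of it, proved by the change detection methods of Lorden [13] and Lai [14]. Square-root orders for switching bandit problems are known in the worst case [7, 8]. Min and Russo [9] bound the Bayesian loss through an entropy rate, which for bandit problems with the present switching gives the order $\sqrt{\varepsilon\log(1/\varepsilon)}$. Keller and Rady [15] study experimentation with a changing two-valued parameter, and Dahlin, Bose and Veeravalli [16] study a Markov decision process with a single change.

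Theorem 1 may be compared with the classification of finite partial monitoring games [17]. There the opponent is arbitrary, the comparison is with the best fixed action, and only four classes occur. I know of no earlier version of Theorem 1, of Theorem 2, or of formula (5.2).

Several ideas in the proofs are borrowed. Balancing the loss against the decrease of entropy, or of another function of the conditional distribution, is the method of [18, 19]. The open-ended tests in P.2 are related to the tests of power one in [20]. For an inspection without error, the corresponding constant is the classical $\sqrt{2acd}$; see [21]. A single change observed at a cost is treated for Brownian motion in [22, 23]. The use of ladder variables in stopping problems with sampling costs appears in [24].

Some questions are not settled here. For $3\le N<\infty$ we have the order of $R$ but not its coefficient. For $N=\infty$ with nonunique optimal laws we have only an upper bound. With unique laws, the coefficient in Theorem 4 is undetermined when its additional condition fails. Nothing is claimed when (A1) or (A2) fails.
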